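# Isochrons Do Not Remove the Voltage Threshold: Limits of Iso-Phase Interval Analysis for Langevin Channel Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random gating of ion channels makes spike timing irregular. Pu and Thomas decomposed this variability, at weak noise, into contributions from individual channel transitions. Because the interspike interval variance depends on the spike-detection voltage, they used the inter-phase interval (IPI) between mean–return-time (MRT) isochrons, on a state space with a small hole removed. We determine how far this construction extends when no hole is removed.

We consider Langevin neurons with at least two gating variables, a smoothly regularized gating boundary, and noise in every gating direction but none in the voltage. At every noise level, an MRT phase that winds along a loop of constant voltage has infinite IPI variance. Among MRT phases with a smooth singular set, those of finite variance are exactly the positive-rate counts of crossings of finitely many voltage levels, corrected by a function of the state. For these phases the noise decomposition holds with no remainder. The phases attached to two thresholds a distance $\delta$ apart separate diffusively, at a rate asymptotic to $c|\delta|^{2/3}$ with an explicit $c>0$.

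Finally, suppose the deterministic phaseless set has zero hypersurface measure, the hole traps no orbit, and the stationary density is positive. Then the stationary average in the Pu–Thomas formula is infinite. Their formula evaluated on the limit cycle is not affected.

## 1 Introduction

A nerve cell driven by a steady current fires at nearly regular intervals. Part of the remaining jitter comes from the random opening and closing of its ion channels [19]. Stochastic shielding [14, 15] asks which transitions of the channel-state graph produce most of these fluctuations.

Pu and Thomas [13] studied this question under current clamp, for a Langevin version of the Hodgkin–Huxley (HH) model. They observed that the interspike interval variance changes with the voltage threshold used to detect spikes. They therefore analyzed the intervals between crossings of an MRT isochron [16, 4], whose variance is the same for every isochron in the family. Their Corollary 1 reads

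$$
\sigma^2_{\rm IPI}=\epsilon\,\overline T_0\sum_k \mathbb E\Big[\alpha_k(V)\,Y_{i(k)}\,\big(\zeta_k^{\mathsf T}\tilde Z(X)\big)^2\Big]+O(\epsilon^2). \tag{1}
$$

Edge $k$ has rate $\alpha_k$, source occupancy $Y_{i(k)}$ and stoichiometry vector $\zeta_k$. The vector $\tilde Z$ is the gradient of the deterministic asymptotic phase in units of time, $\overline T_0$ is the deterministic period, and $\mathbb E$ is the stationary expectation.

The physical state space is convex, so it does not by itself distinguish one rotation from none. Following the annular theory of [4], Pu and Thomas remove a tube around the set $\{V=u,\ \dot V=0\}$ and reflect trajectories from it. This changes the process, and it introduces a voltage $u$. One would like a theory that is valid at all noise levels and involves neither a hole nor a distinguished voltage.

We show that the hole and the weak-noise restriction can be removed, but the distinguished voltage cannot. Theorems 1 and 2 hold at every $\epsilon>0$ under assumptions A1–A2 below. These cover the model of [13] after a smooth modification in an arbitrarily thin layer at the boundary of the gating simplices.

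- **Theorem 1** shows that winding at constant voltage forces infinite IPI variance. It classifies the finite-variance MRT phases with smooth singular set, and gives an exact version of (1) for each.
- **Theorem 2** shows that the phase depends on the threshold with Hölder exponent exactly $1/3$, in the norm that measures phase diffusion.
- **Theorem 3** shows that the expectation in (1) is infinite, under the three hypotheses listed in the abstract.

In §2 we define the model, crossing counts and MRT phases. In §3 we state and prove the classification. In §4 we treat threshold sensitivity and the deterministic phase. In §5 we discuss related work and limitations.

## 2 Definitions, Notation and Terminology

### 2.1 The Langevin model

Write $X=(V,Y)$ for the voltage and the gating state. In the HH model, $Y\in\Delta^7\times\Delta^4$ and $\dot V=f(V,Y)$, where

$$
C_{\rm m}f=I_{\rm app}-\bar g_{\rm Na}M_{31}(v-V_{\rm Na})-\bar g_{\rm K}N_4(v-V_{\rm K})-g_{\rm L}(v-V_{\rm L}).
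$$

The generator has the form

$$
L=f\,\partial_v+B+\tfrac12\sum_kG_k^2, \tag{2}
$$

where the vector fields $B$ and $G_k$ act on $y$ only. For edge $k$ we have $G_k=\sqrt{\epsilon\alpha_k(v)y_{i(k)}}\;\zeta_k^{\mathsf T}\nabla_y$, with the reference channel number absorbed into $\alpha_k$ as in (1). We write $|Gg|^2=\sum_k(G_kg)^2$.

A Langevin model needs a convention at the boundary of the simplices. We use a smooth form of reflection, in which two copies of the gating domain are glued into a sphere (Appendix A). We make the following assumptions on (2).

- **A1.** The gating space $\mathcal Y$ is a smooth sphere of dimension $d\ge2$. The coefficients are smooth on $\mathbb R\times\mathcal Y$, and the $G_k$ span the tangent space of $\mathcal Y$ at every point.
- **A2.** We have $\partial_vf\le-c_0<0$. For each $v$, the function $f(v,\cdot)$ has exactly two critical points, both nondegenerate.

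Let $J=(v_-,v_+)$ be the bounded interval of voltages at which $f(v,\cdot)$ takes both signs, and set $\mathcal X=J\times\mathcal Y$. Let $m$ be normalized volume on $\mathcal X$, and let $P_t$ be the transition semigroup. Subscripts on $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ give the initial point or law.

**Lemma 1.** *Under A1–A2, the process stays in $\mathcal X$ and has the following properties.*

- **(P1)** *It has a transition density with $p_t\le C_\eta$ for $t\ge\eta>0$, and $\int p_t(x,x')\,dx\le e^{Ct}$.*
- **(P2)** *It has a unique stationary law $\mu$, whose density $\rho$ is smooth, bounded and positive on $\mathcal X$. For some $\lambda>0$, $|P_tg-\mu(g)|\le Ce^{-\lambda t}\sup|g|$.*
- **(P3)** *For each $x$ and each neighborhood $O$ of $x$, we have $P_t(x,\cdot)\le C_{x,O}\,\mu$ on $\mathcal X\setminus O$, for all $t>0$.*
- **(P4)** *A given compact hypersurface of a slice $\{u\}\times\mathcal Y$ is almost surely not visited at any positive time.*

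*Proof.* See Appendix B. ∎

### 2.2 Voltage sections and crossing counts

For $u\in J$, let $\mathcal S^u=\{u\}\times\mathcal Y$ and $\mathcal S^u_0=\mathcal S^u\cap\{f=0\}$. By A2, $\mathcal S_0^u$ is a connected compact hypersurface of $\mathcal S^u$. By (P4), a trajectory started off $\mathcal S^u_0$ crosses the level $u$ transversally, and hence finitely often in bounded time.

**Definition 1.** Let $\Omega$ be one side of a connected compact hypersurface of $\mathcal S^u$. Set

$$
A^{u,\Omega}_t=\sum_{0<s\le t:\ X_s\in\Omega}\operatorname{sign}f(X_s).
$$

A *crossing count* is a finite sum $A=\sum_jn_jA^{u_j,\Omega_j}$, with integers $n_j$ and disjoint boundaries $\partial\Omega_j$. Its *rate* is $\nu=\mathbb E_\mu A_1$.

The choice $\Omega=\{f>0\}$ gives the ordinary spike count $A^u_t$, the number of upcrossings of $u$. In general $|A^{u,\Omega}_t|\le2A^u_t+1$.

### 2.3 Iso-phase sections

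We measure phase in cycles. Since $\dim\mathcal X=d+1$, the Hausdorff measure $\mathcal H^d$ is hypersurface measure.

**Definition 2.** A *phase* is a smooth map $\theta:\mathcal X\setminus\mathcal P\to\mathbb R/\mathbb Z$. Its *singular set* $\mathcal P$ is closed, satisfies $\mathcal H^d(\mathcal P)=0$, and is almost surely never reached from outside. We call $\mathcal P$ *smooth* if it is a finite disjoint union of connected submanifolds of codimension two, each closed in $\mathcal X$. The *energy* of $\theta$ is
$$\mathcal E(\theta)=\int|G\theta|^2\,d\mu\in[0,\infty].$$

Let $\Theta_t$ be the continuous real lift of $\theta(X_t)-\theta(X_0)$ with $\Theta_0=0$, and let $\tau_a=\inf\{t:\Theta_t=a\}$.

**Definition 3.** A phase is an *MRT phase* with period $T\in(0,\infty)$ if $\mathbb E_x\tau_a=aT$ for all $x\notin\mathcal P$ and all $a>0$. Its *IPI variance* is

$$
\sigma^2(x)=\liminf_{n\to\infty}\tfrac1n\operatorname{Var}_x\tau_n .
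$$

Each interval $\tau_n-\tau_{n-1}$ has conditional mean $T$ given the past. Thus $\sigma^2(x)$ is the long-run average of the variances of single intervals. If the crossing points have a stationary law, as in [13], the ergodic theorem identifies the stationary IPI variance with the average of $\sigma^2(x)$ under that law.

## 3 Classification of Phases with Finite Variance

### 3.1 The threshold theorem

**Theorem 1 (Threshold Theorem).** *Assume A1–A2.*

**(a)** *If an MRT phase has nonzero winding number along some loop contained in a slice $\mathcal S^v$, then $\sigma^2(x)=\infty$ for every $x$.*

**(b)** *Let $A$ be a crossing count with rate $\nu>0$. There is an MRT phase $\theta_A$ with period $T=1/\nu$ and singular set $\bigcup_j\partial\Omega_j$. For some $h\in L^2(m)$ it satisfies*
$$\Theta_t=A_t+h(X_t)-h(X_0) \tag{3}$$
*whenever $V_0$ and $V_t$ differ from all the $u_j$. For every $x$ off the singular set,*
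$$
\sigma^2(x)=T^3\sum_k\int(G_k\theta_A)^2\,d\mu=T^3\lim_{t\to\infty}\frac{\operatorname{Var}_\mu A_t}{t}<\infty. \tag{4}
$$

**(c)** *Suppose an MRT phase has a smooth singular set and $\sigma^2(x)<\infty$ for some $x$. Then it equals some $\theta_A$ from (b), up to an additive constant.*

**Remark 1.** Put $Z=T\nabla\theta_A$. Away from the boundary layer, the contribution of edge $k$ to (4) has integrand $\epsilon T\alpha_ky_{i(k)}(\zeta_k^{\mathsf T}Z)^2$. Thus (4) is (1) with the true period, the true phase gradient and no remainder. Noise fields added in the boundary layer contribute their own terms.

**Remark 2.** By (P2), every spike count $A^u$ has positive rate. We write $\theta_u$ for its phase. The singular set of $\theta_u$ is the core of the tube removed in [13], so that tube is not needed.

### 3.2 Ancillary lemmas

We prepare the proof with four lemmas.

**Lemma 2.** *Let $U\subset\mathbb R^n$ be a smooth bounded simply connected domain, and let $\mathcal P$ be closed in $U$ with $\mathcal H^{n-1}(\mathcal P)=0$. If $\theta:U\setminus\mathcal P\to\mathbb R/\mathbb Z$ is smooth and $\nabla\theta\in L^2$, then $\theta$ has winding number zero along every loop in $U\setminus\mathcal P$.*

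*Proof.* Almost every line parallel to a coordinate axis misses $\mathcal P$, so $e^{2\pi i\theta}\in H^1(U;S^1)$. The lifting theorem [1, 3] states that on such a domain every map in $H^1(U;S^1)$ equals $e^{2\pi ig}$ for some real $g\in H^1(U)$. Off $\mathcal P$ we have $\nabla g=\nabla\theta$. Hence $g$ is smooth there, and is a single-valued primitive of $d\theta$. ∎

**Lemma 3.** *An MRT phase with period $T$ satisfies $L\theta=1/T$, and $\sigma^2(x)\ge T^3\mathcal E(\theta)$ for every $x$.*

*Proof.* The Markov property and Definition 3 give

$$
\mathbb E_x[\tau_n\mid\mathcal F_t]=t\wedge\tau_n+T\,(n-\Theta_{t\wedge\tau_n}).
$$

This is a continuous martingale closed by $\tau_n$. Itô's formula gives $L\theta=1/T$ and identifies the quadratic variation. Therefore

$$
\operatorname{Var}_x\tau_n=T^2\,\mathbb E_x\int_0^{\tau_n}|G\theta|^2(X_s)\,ds, \tag{5}
$$

where both sides may be infinite.

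Suppose $\sigma^2(x)<\infty$. Along a subsequence attaining the lower limit, $\tau_n/n\to T$ in probability. Since $P_1(x,\cdot)\ll\mu$, the ergodic theorem gives $t^{-1}\int_0^t|G\theta|^2\,ds\to\mathcal E(\theta)$, $\mathbb P_x$-almost surely. Fatou's lemma applied to (5) completes the proof. ∎

Near $\mathcal S_0^u$ the voltage resembles an integrated Brownian motion, whose winding was studied by McKean [12]. The next lemma gives a phase for that process. Put $r=|v|^{1/3}+|w|$, and

$$
\Lambda(z)=\tfrac13e^{z^3/9}\int_z^\infty s\,e^{-s^3/9}\,ds,\qquad \kappa=-\frac{\sqrt3}{2\pi}.
$$

For $v\ne0$, using the real cube root, define

$$
\psi(v,w)=\kappa\Big(\int_0^{w/v^{1/3}}\Lambda(z)\,dz+\tfrac13\log|v|\Big)+\tfrac12\mathbf 1_{v<0}.
$$

**Lemma 4.** *Modulo 1, $\psi$ extends smoothly to $\mathbb R^2\setminus\{0\}$ and solves $w\psi_v+\psi_{ww}=0$. As a real function, it is continuous across $\{v=0,\ w<0\}$, and drops by 1 when $\{v=0,\ w>0\}$ is crossed from left to right. Moreover,*

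$$
|\psi|\le C(1+|\log r|),\qquad|\partial_v^i\partial_w^j\psi|\le C_{ij}\,r^{-3i-j}\quad(i+j\ge1), \tag{6}
$$

$$
\mathcal I:=\iint\big(\psi_w(v,w)-\psi_w(v-1,w)\big)^2\,dv\,dw=\frac{3^{1/3}}{\Gamma(1/3)}. \tag{7}
$$

*Here derivatives are those of the smooth extension.*

*Proof.* Put $z=w/v^{1/3}$. We have $\Lambda'=z(z\Lambda-1)/3$, so for $v\neq0$,

$$
w\psi_v+\psi_{ww}=\kappa v^{-2/3}\big[z(1-z\Lambda)/3+\Lambda'\big]=0 .
$$

Integration by parts gives $z\Lambda(z)=1+O(|z|^{-3})$ as $z\to\pm\infty$. Hence $\int_0^z\Lambda=\log|z|+c_\pm+O(|z|^{-3})$, where $c_+-c_-=\lim_{R\to\infty}\int_{-R}^R\Lambda$. Substituting $s=z+a$ gives

$$
\Lambda(z)=\frac13\int_0^\infty\Big[\big(z+\tfrac a2\big)+\tfrac a2\Big]e^{-a(z+a/2)^2/3-a^3/36}\,da .
$$

The integral of the first term over $[-R,R]$ is at most $\frac13\int_0^\infty aR\,e^{-a(R-a/2)^2/3-a^3/36}da$ in absolute value, which tends to zero. The second term gives

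$$
c_+-c_-=\frac{\sqrt{3\pi}}6\int_0^\infty a^{1/2}e^{-a^3/36}\,da=\frac\pi{\sqrt3}.
$$

As $v\to0$ with $w\ne0$, the first summand of $\psi$ tends locally uniformly to $\kappa(\log|w|+c_{\operatorname{sign}z})$. Since $\kappa(c_+-c_-)=-1/2$, the stated continuity and jump follow.

The equation is of first order in $v$, so each continuous local branch is a weak solution across $v=0$. It is smooth by Hörmander's theorem [10]. The identity $\psi(s^3v,sw)=\psi(v,w)+\kappa\log s$, for $s>0$, then gives (6).

For (7), put $F(v,w)=\int_0^1\psi_v(v-s,w)\,ds$. This is a real branch of $\psi(v,w)-\psi(v-1,w)$ off the segment $[0,1]\times\{0\}$. On the open segment, $F(v,0^+)-F(v,0^-)=1$.

Integrate the identity $(w\partial_v+\partial_w^2)F^2=2F_w^2$ over the slit plane. Boundary terms on boxes of size $R^3\times R$ are $O(R^2\log^2R)$ around the two endpoints and $O(R^{-4})$ at infinity. Only the slit contributes, so

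$$
\mathcal I=-\int_0^1F_w(v,0)\,dv=-\kappa\Lambda(0)\int_0^1\big(v^{-1/3}+(1-v)^{-1/3}\big)dv=-3\kappa\Lambda(0).
$$

Now use $\Lambda(0)=3^{-2/3}\Gamma(2/3)$ and $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$. ∎

We transplant $\psi$ to the neuron. Fix $u\in J$. By A1–A2, $|Gf|>0$ near $\mathcal S^u_0$. Choose a smooth positive function $D$ on $\overline{\mathcal X}$ that equals $\frac12|Gf|^2$ near $\mathcal S_0^u$. For $u'$ close to $u$, put

$$
w=fD^{-1/3},\qquad\psi_{u'}=\psi(v-u',w),\qquad r_{u'}=|v-u'|^{1/3}+|w|.
$$

Near the compact set $\mathcal S_0^u$, the functions $v$ and $w$ are part of a local coordinate system. Hence, uniformly in $u'$,

$$
m\{r_{u'}<R\}\le CR^4. \tag{8}
$$

**Lemma 5.** *The functions $\psi_{u'}$, $|G\psi_{u'}|$ and $L\psi_{u'}$ belong to $L^2(m)$. Under $\mathbb P_m$ and $\mathbb P_\mu$,*

$$
A^{u'}_t=\psi_{u'}(X_0)-\psi_{u'}(X_t)+\int_0^tL\psi_{u'}(X_s)\,ds+\sum_k\int_0^tG_k\psi_{u'}(X_s)\,dW_k(s). \tag{9}
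$$

*Every crossing count satisfies $\mathbb E_m\sup_{s\le t}A_s^2<\infty$ for all $t$.*

*Proof.* We have $G_kv=0$ and $Lv=D^{1/3}w$. The equation for $\psi$ therefore gives

$$
L\psi_{u'}=\big(\tfrac12|Gw|^2-D^{1/3}\big)\psi_{ww}+(Lw)\,\psi_w,\qquad G_k\psi_{u'}=(G_kw)\,\psi_w. \tag{10}
$$

The coefficients are smooth and do not depend on $u'$. Since $G_kw=D^{-1/3}G_kf+O(|w|)$, the coefficient of $\psi_{ww}$ is $O(|w|)$ near $\mathcal S_0^u$. By (6), both expressions in (10) are $O(1/r_{u'})$. The three $L^2$ bounds follow from (6) and (8).

The path avoids $\mathcal S_0^{u'}$, and it crosses the cut of $\psi_{u'}$ exactly at the upcrossings of $u'$. Itô's formula for the continuous lift gives (9). By (P1), every term on the right is in $L^2(\mathbb P_m)$. The last claim follows from $|A_s^{u,\Omega}|\le2A_t^u+1$ for $s\le t$. ∎

### 3.3 Proof of Theorem 1

The proof has four steps.

**Step 1: winding in a slice forces infinite variance.** Suppose $\sigma^2(x)<\infty$ for some $x$. Then $\mathcal E(\theta)<\infty$ by Lemma 3. By A1 and the positivity of $\rho$, we have $\nabla_y\theta(v,\cdot)\in L^2(\mathcal Y)$ for almost every $v$. Since $\mathcal H^d(\mathcal P)=0$, the coarea inequality gives $\mathcal H^{d-1}(\mathcal P\cap\mathcal S^v)=0$ for almost every $v$.

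Take a smooth loop in any slice, avoiding $\mathcal P$. A small translation in $v$ preserves its winding number and moves it to a slice with both properties. Remove from that slice a small closed ball that misses the loop. What remains is diffeomorphic to a ball, so the winding number is zero by Lemma 2. This proves (a).

**Step 2: the phase of a crossing count.** In this step $\nu$ may have any sign. We use the martingale corrector method [6]. Put $a_t(x)=\mathbb E_xA_t-\nu t$. Lemma 5 gives $a_t\in L^2(m)$. Additivity gives $\mu(a_t)=0$ and $a_{t+s}=a_t+P_ta_s$.

By (P1), $P_1a_t$ is bounded. By (P2), $P_na_t\to0$ uniformly and exponentially. Thus

$$
h=\lim_{n\to\infty}a_n=a_1+\sum_{n\ge1}P_na_1
$$

exists in $L^2(m)$. Letting $n\to\infty$ in $a_t+P_ta_n=a_n+P_na_t$ gives $h=a_t+P_th$. Consequently

$$
M_t=A_t+h(X_t)-h(X_0)-\nu t
$$

is a square-integrable martingale under $\mathbb P_m$, and hence under $\mathbb P_\mu$.

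Next we prove smoothness. Take $x_0=(v_0,y_0)\notin\bigcup_j\partial\Omega_j$. There are a neighborhood $O$ of $x_0$ and an integer multiple $\ell$ of $\mathbf 1_{v>v_0}$ such that $A_t=\ell(X_t)-\ell(X_0)$ almost surely on paths that stay in $O$.

Let $\chi\in C_c^\infty(O)$. The probability of leaving $O$ by time $t$ is $O(t^4)$, uniformly over starting points in $\operatorname{supp}\chi$. Cauchy–Schwarz and Lemma 5 give

$$
\int\chi\,(P_t-1)(h+\ell)\,dx=\nu t\int\chi\,dx+O(t^2).
$$

The left side equals $\int_0^t\int(L^*\chi)\,P_s(h+\ell)\,dx\,ds$. This identity holds for smooth functions and extends to $L^2(m)$ by (P1). Dividing by $t$ and letting $t\to0$ gives $L(h+\ell)=\nu$ on $O$, in the sense of distributions. By Hörmander's theorem, $h+\ell$ has a smooth version on $O$.

Since $\ell$ is integer-valued, these versions define a phase $\theta_A=h\bmod1$ with $L\theta_A=\nu$. Locally, $\Theta$ has the increments of $h+\ell$ and $A$ has those of $\ell$. This proves (3).

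It follows that $M_t=\Theta_t-\nu t$ and $\langle M\rangle_t=\int_0^t|G\theta_A|^2(X_s)\,ds$. Therefore

$$
\mathcal E(\theta_A)=\mathbb E_\mu M_1^2=\lim_{t\to\infty}t^{-1}\operatorname{Var}_\mu A_t<\infty. \tag{11}
$$

**Step 3: the MRT property and the variance.** Now let $\nu>0$, and fix any $x$ off the singular set. The function $|G\theta_A|^2$ is bounded near $x$ and is $\mu$-integrable. By (P3), $\mathbb E_x\langle M\rangle_t<\infty$, so $M_t=\Theta_t-\nu t$ is a martingale under $\mathbb P_x$. Hence

$$
\nu\,\mathbb E_x(\tau_a\wedge t)=\mathbb E_x\Theta_{\tau_a\wedge t}\le a,
$$

and $\mathbb E_x\tau_a<\infty$.

The function $e(x')=\mathbb E_{x'}\langle M\rangle_1$ belongs to $L^1(m)$ by Step 2. By (P1) and (P2), $P_je\to\mathcal E(\theta_A)$ uniformly as $j\to\infty$. For each integer $j\ge1$,

$$
\langle M\rangle_{\tau_a}\le\langle M\rangle_j+\sum_{i\ge0}\mathbf 1_{\tau_a>i}\big(\langle M\rangle_{i+j+1}-\langle M\rangle_{i+j}\big).
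$$

Conditioning the $i$th term on $\mathcal F_i$ gives

$$
\mathbb E_x\langle M\rangle_{\tau_a}\le\mathbb E_x\langle M\rangle_j+(\mathbb E_x\tau_a+1)\sup P_je<\infty. \tag{12}
$$

Optional stopping now gives $\mathbb E_x\tau_a=a/\nu$, which is the MRT property.

Combine (5) with (12) at $a=n$. Letting $n\to\infty$ and then $j\to\infty$ gives $\limsup_n n^{-1}\operatorname{Var}_x\tau_n\le T^3\mathcal E(\theta_A)$. Lemma 3 gives the opposite inequality. With (11), this proves (b).

**Step 4: there are no other phases.** Let $\theta$ be as in (c), and let $\mathcal P_j$ be a component of its singular set. Call a small circle linking $\mathcal P_j$ a *meridian*. Up to sign, $\theta$ has the same winding number along all meridians of $\mathcal P_j$.

If $dv$ is nonzero on some tangent space of $\mathcal P_j$, then $\mathcal P_j$ meets a slice transversally there. That slice contains a meridian, so the winding number is zero by Step 1. Thus every component with nonzero winding number has constant voltage. It is then a compact hypersurface $\partial\Omega_j$ of a slice $\mathcal S^{u_j}$.

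Orient its meridians to pass upward through $\Omega_j$, and let $n_j$ be their winding number. Put $A=\sum_jn_jA^{u_j,\Omega_j}$. By the local description in Step 2, $\theta_A$ has the same winding number as $\theta$ along every meridian.

Since $\mathcal X$ is simply connected, meridians generate the first homology of $\mathcal X\setminus\mathcal P$. Hence $\theta-\theta_A$ lifts to a real function $g$. It satisfies $Lg=1/T-\nu$ and $\mathcal E(g)<\infty$. Under $\mathbb P_\mu$,

$$
g(X_t)-g(X_0)-(1/T-\nu)\,t
$$

is a martingale with variance $t\,\mathcal E(g)$.

The variables $g(X_t)-g(X_0)$ are tight by stationarity, so $\nu=1/T$. The martingale central limit theorem then forces $\mathcal E(g)=0$. Thus $\nabla_yg=0$, and $Lg=0$ reduces to $f\,\partial_vg=0$. The set $\{f\ne0\}$ is dense and $\mathcal X\setminus\mathcal P$ is connected, so $g$ is constant. This proves (c). ∎

## 4 Threshold Sensitivity and the Deterministic Phase

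### 4.1 A two-thirds law

One might still hope that nearby thresholds give nearly the same phase, with an error of the order of their distance. The actual error is larger.

**Theorem 2.** *Assume A1–A2 and fix $u\in J$. As $\delta\to0$,*

$$
\mathcal E(\theta_u-\theta_{u+\delta})=\lim_{t\to\infty}\frac{\operatorname{Var}_\mu(A^u_t-A^{u+\delta}_t)}t=\big(c(u)+o(1)\big)\,|\delta|^{2/3},
$$

*where*

$$
c(u)=\frac{2\cdot3^{1/3}}{\Gamma(1/3)}\int_{\mathcal S^u_0}\big(\tfrac12|Gf|^2\big)^{2/3}\frac{\rho}{|\nabla_yf|}\,dS>0 .
$$

The left side is the variance per unit time of the difference between the two unwrapped phases. In the HH model, away from the boundary layer, $G_kf\ne0$ only for edges that enter or leave a conducting state.

*Proof.* The first equality is (11) for $A=A^u-A^{u+\delta}$, because Step 2 is linear in $A$.

By (9), this count is the sum of three terms:

- a term bounded in $L^2(\mathbb P_\mu)$;
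- the integral $\int_0^tg_\delta(X_s)\,ds$, where $g_\delta=L(\psi_u-\psi_{u+\delta})$;
- a martingale with variance $t\,\mathcal E(\psi_u-\psi_{u+\delta})$.

We first show that the integral is negligible. On $\{r_u\le4|\delta|^{1/3}\}$ we have $|g_\delta|\le C/r_u+C/r_{u+\delta}$. Elsewhere, (6), (10) and the mean value theorem give $|g_\delta|\le C|\delta|r_u^{-4}$. By (8),

$$
\|g_\delta\|_{L^2(m)}^2\le C|\delta|^{2/3},\qquad\|g_\delta\|_{L^1(m)}\le C|\delta|\log(1/|\delta|).
$$

Fix $\eta>0$. Use Cauchy–Schwarz for $t\le\eta$, and (P1)–(P2) for $t>\eta$. This gives

$$
\int_0^\infty\big|\operatorname{Cov}_\mu\big(g_\delta(X_0),g_\delta(X_t)\big)\big|\,dt\le C\eta\,\|g_\delta\|_{L^2}^2+C_\eta\|g_\delta\|_{L^1}^2 .
$$

Let $\delta\to0$ and then $\eta\to0$. The long-run variance of the integral is therefore $o(|\delta|^{2/3})$.

For the martingale,

$$
\mathcal E(\psi_u-\psi_{u+\delta})=\int|Gw|^2\big(\psi_w(v-u,w)-\psi_w(v-u-\delta,w)\big)^2\,d\mu .
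$$

The complement of a fixed neighborhood of $\mathcal S_0^u$ contributes $O(\delta^2)$. Near $(u,0)$, the image of the measure $|Gw|^2\mu$ under $(v,w)$ has a continuous density $b$. On $\mathcal S_0^u$ we have $|Gw|^2=2D^{1/3}$ and $|\nabla_yw|=D^{-1/3}|\nabla_yf|$. The coarea formula gives

$$
b(u,0)=2\int_{\mathcal S_0^u}D^{2/3}\frac{\rho}{|\nabla_yf|}\,dS .
$$

Substitute $v-u=|\delta|v'$ and $w=|\delta|^{1/3}w'$. By homogeneity and dominated convergence, the energy is $(b(u,0)\,\mathcal I+o(1))|\delta|^{2/3}$. The triangle inequality in $L^2$ and (7) complete the proof. ∎

**Remark 3.** The IPI variance of $\theta_u$ is itself unbounded in $u$. Rice's bound $1/T\le\int f^+(u,y)\rho(u,y)\,dy$ shows that $T\to\infty$ as $u\to v_+$. Applying (P2) to $e^{2\pi i\theta_u}$ gives $\mathbb E_\mu\cos(2\pi\Theta_t)\ge-Ce^{-\lambda t}$. At $t=T/2$ the left side equals $-\mathbb E_\mu\cos(2\pi M_t)$, which is at most $-1+\pi^2T\mathcal E(\theta_u)$. By (4),

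$$
\sigma^2\ge\pi^{-2}\,T^2\big(1-Ce^{-\lambda T/2}\big).
$$

### 4.2 Divergence of the stationary average in (1)

We now return to the unmodified mean-field HH flow $\Phi_t$. Let $\mathcal D$ be the product of the interior of $\Delta^7\times\Delta^4$ with the interval of voltages at which $f$ takes both signs there. This set is open, convex, forward invariant and of dimension 12.

Suppose $\mathcal D$ contains a linearly stable limit cycle. Its asymptotic phase $\phi$, measured in cycles, is smooth on its basin [7], and $\tilde Z=\overline T_0\nabla\phi$. Let $\mathcal P_0$ be the complement of the basin in $\mathcal D$.

**Theorem 3.** *Suppose $\mathcal H^{11}(\mathcal P_0)=0$. Let the hole $\mathcal K$ be a relatively closed subset of $\mathcal D$, possibly empty, that contains no entire forward orbit. Then $\nabla_y\phi\notin L^2_{\rm loc}(\mathcal D\setminus\mathcal K)$. Consequently the sum of expectations in (1) is infinite under any law with a positive continuous density on $\mathcal D\setminus\mathcal K$.*

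*Proof.* Suppose $\nabla_y\phi\in L^2_{\rm loc}(\mathcal D\setminus\mathcal K)$. Call a point *good* if the full gradient $\nabla\phi$ is square-integrable near it. We use the identity $\phi\circ\Phi_t=\phi+t/\overline T_0$.

Take $x\notin\mathcal K$, and $t>0$ so small that $\Phi_t(x)\notin\mathcal K$. Near $x$, the derivatives of $\phi$ along $\ker dv$ are square-integrable. By the identity, so are its derivatives along $\ker d(v\circ\Phi_t)$.

Now $d(v\circ\Phi_t)=dv+t\,df+O(t^2)$, and $\nabla_yf\ne0$ because $V_{\rm Na}\ne V_{\rm K}$. For small $t$ the two hyperplanes are therefore distinct, and together they span the tangent space. So $x$ is good.

The same identity shows that $x$ is good whenever $\Phi_t(x)$ is good. Every forward orbit leaves $\mathcal K$, so every point of $\mathcal D$ is good.

Apply Lemma 2 on a smooth convex domain that contains the cycle and has compact closure in $\mathcal D$. It says that $\phi$ has winding number zero along the cycle. That winding number is one, a contradiction.

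The last assertion follows because the $\zeta_k$ span the gating directions and $\alpha_ky_{i(k)}>0$ on $\mathcal D$. ∎

**Remark 4.** A sufficiently thin tube around $\mathcal S_0^u$ satisfies the hypothesis on $\mathcal K$, unless $u$ is the voltage of an equilibrium. If arbitrarily thin tubes contained forward orbits, compactness would give an orbit with $V\equiv u$. Its gating variables would converge to their steady state, producing such an equilibrium.

The planar theory suggests placing the singularity at $\mathcal P_0$ instead. Theorem 1 excludes this choice when $\mathcal P_0$ is a manifold of codimension two.

**Corollary 1.** *Suppose $\mathcal P_0$ is a submanifold of codimension two. Then $\phi$ has nonzero winding number along some loop of constant voltage. In the model of Appendix A with a sufficiently thin boundary layer, any MRT phase with the same winding number along that loop has infinite IPI variance.*

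*Proof.* Since $\mathcal D$ is convex, the cycle is homologous in $\mathcal D\setminus\mathcal P_0$ to a sum of meridians. So $\phi$ has nonzero winding number around some component of $\mathcal P_0$. As in Step 4, it suffices to show that $v$ is not constant on this component.

Suppose $v\equiv u$ there. Forward invariance gives $f=0$ and $\dot f=0$ on the component. By dimension, the component is an open piece of the affine space $\{v=u,\ f=0\}$.

Moving occupancy from $N_2$ to $N_3$ is tangent to that space, and changes $\dot f$ at rate $-\bar g_{\rm K}(u-V_{\rm K})\alpha_n/C_{\rm m}$. Moving occupancy from $M_{11}$ to $M_{21}$ is also tangent, and changes $\dot f$ at rate $-\bar g_{\rm Na}(u-V_{\rm Na})\alpha_m/C_{\rm m}$. These rates cannot both vanish, a contradiction. Theorem 1(a) gives the last claim. ∎

## 5 Discussion

The IPI variance in [13] is independent of the isochron chosen within one family. Theorem 1 shows that, for smooth singular sets, choosing a family of finite variance already amounts to choosing voltage levels. For $\theta_u$, equation (4) says that the squared coefficient of variation of the IPI equals the long-time Fano factor of the spike count at threshold $u$.

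### 5.1 Relation to other methods

Cao, Lindner and Thomas [4] proved existence and uniqueness of the MRT phase on a planar annulus with nondegenerate noise. Holzhausen, Thomas and Lindner [9] solved the isotropic case. Holzhausen et al. [8] showed that MRT intervals are uncorrelated and connected them to count statistics. Houzelstein et al. [11] developed the corresponding phase reduction. The form of (4) is what these works lead one to expect. What is new here is its validity for degenerate noise without a hole, the obstruction and classification in Theorem 1, and Theorems 2 and 3.

The two local mechanisms are classical. The winding of planar Brownian motion has Cauchy-type tails [17]. An integrated Brownian motion and its velocity make finitely many turns around the origin, with a law computed by McKean [12]. A neuron with two or more gating variables exhibits both mechanisms, according to how the singular set lies relative to the voltage slices. Moments of level crossings are also a classical subject [5], but we know of no earlier statement of Theorem 2.

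### 5.2 Limitations

Theorems 1 and 2 concern the Langevin model under A1–A2, and not the discrete channel process. Part (a) of Theorem 1 allows fractal singular sets, but part (c) requires a smooth one. Reflection from a hole of fixed radius defines a different process, to which Theorem 1(a) does not apply.

At the HH parameters of [13], $\mathcal P_0$ is expected to be the codimension-two stable manifold of the unstable rest state. We have not proved this, and the conditions on $\mathcal P_0$ in §4.2 remain hypotheses.

Our results hold at fixed $\epsilon$. We have not proved that (4) converges to the limit-cycle formula of [13] as $\epsilon\to0$. For thresholds in the middle of the spike, we expect $c(u)$ to be exponentially small in $1/\epsilon$. The numerical results of [13] use phase response values taken from the limit cycle, so Theorem 3 does not conflict with them. The effects described here should matter most when noise mixes spikes with subthreshold oscillations.

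## Appendix A: A Regularized HH Model

Let $Q$ be any compact subset of the interior of $\Delta^7\times\Delta^4$. Choose $R$ so large that $q(y)=R+\sum_i\log y_i$ is positive on $Q$, and set

$$
\mathcal Y=\{(y,z):z^2=q(y)\}.
$$

The function $z^2-q(y)$ has positive definite Hessian, so $\mathcal Y$ is a compact, strongly convex 11-sphere. The function $f(v,\cdot)$ is affine and nonconstant. It therefore has exactly two critical points on $\mathcal Y$, both nondegenerate. Also $\partial_vf\le-g_{\rm L}/C_{\rm m}$. This gives A2.

Each sheet $\pm z>0$ has coordinate $y$. On both sheets use the fields $B$ and $G_k$ of [13], multiplied by a cutoff that equals 1 near $Q$ and vanishes near $z=0$. Add finitely many noise fields, vanishing over $Q$, so that the noise spans the tangent space everywhere. This gives A1. While $y\in Q$, the process $(V,y)$ obeys exactly the equations of [13].

## Appendix B: Proof of Lemma 1

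On $\mathcal X$ we have $-C(v-v_-)\le f\le C(v_+-v)$, so $V$ stays in $J$.

Put $G_0=f\partial_v+B$. Modulo fields tangent to $\mathcal Y$,

$$
[G_k,G_0]=(G_kf)\,\partial_v,\qquad[G_j,[G_k,G_0]]=(G_jG_kf)\,\partial_v .
$$

By A1–A2, one of these is nonzero at each point. The noise fields and these brackets thus span the whole tangent space. Under this condition, Hörmander's theorem [10] states that $L$, $\partial_t-L$ and their adjoints are hypoelliptic: distributional solutions are smooth wherever the right side is smooth. In particular, $p_t(x,x')$ is jointly smooth.

**(P1).** The density $p_\eta$ is bounded on the compact set $\overline{\mathcal X}\times\overline{\mathcal X}$. The Chapman–Kolmogorov equation extends the bound to $t\ge\eta$. Modify the coefficients outside a neighborhood of $\overline{\mathcal X}$ so that they and their derivatives are bounded. The zeroth-order coefficient of $L^*$ is then bounded, and the Feynman–Kac formula gives $\int p_t(x,x')\,dx\le e^{Ct}$.

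**(P2).** In the associated control system, $y$ can be moved arbitrarily fast. The voltage can be raised, lowered or held by placing $y$ where $f$ is positive, negative or zero. Hence any given open subset of $\mathcal X$ can be reached from every point of $\overline{\mathcal X}$ at a common time.

By the support theorem [18] and compactness, the probability of being in that set at that time is bounded below. The density $p_1$ is bounded below on some product of open sets, so Doeblin's condition holds. This gives the unique stationary law and exponential convergence. The density $\rho=\int p_1(x,\cdot)\,\mu(dx)$ is smooth and bounded.

Bony's maximum principle [2] states that zeros of a nonnegative solution of $L^*\rho=0$ propagate along the fields $\pm G_k$ and along the drift of $L^*$. A zero in $\mathcal X$ would first spread over its slice. It would then spread in both voltage directions, because $f$ takes both signs. This is impossible, so $\rho>0$.

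**(P3).** Shrink $O$ so that its closure is compact in $\mathcal X$. Let $g\ge0$ be smooth and vanish on $O$. Then $P_tg$, extended by zero to $t<0$, solves $(\partial_t-L)P_tg=0$ on $\mathbb R\times O$. Hypoellipticity and the closed graph theorem bound a solution at a point by its $L^1$ norm on a neighborhood. Thus, with constants independent of $t$,

$$
P_tg(x)\le C\int_{t-1}^{t+1}\!\!\int_OP_sg\,dx'\,ds\le C'\mu(g).
$$

The last inequality uses $\inf_O\rho>0$ and the stationarity of $\mu$.

**(P4).** Divide $[\eta,1/\eta]$ into steps of length $s$. The voltage is Lipschitz in time, and $Y$ is Hölder continuous of every order below $1/2$. For all sufficiently small $s$, a visit to the hypersurface therefore forces two things at some grid time: $|V-u|\le Cs$, and $Y$ lies within $s^{1/3}$ of the hypersurface. By (P1), the probability of this is at most $C_\eta s^{-1}s^{4/3}$, which tends to zero. ∎
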